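\documentclass[twocolumn,amsmath,amssymb]{revtex4-1}

\begin{document}

\title{Integer Thresholds for Asymmetric Kuramoto Oscillators\\ From an Unfolded Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider $N$ Sakaguchi-Kuramoto oscillators with phase delay $\pi/2$ and equally spaced natural frequencies, each driven only by the faster ones, with a common coupling $k>0$ in units of the spacing. Sander showed that the fastest oscillator can entrain the next $n$ precisely when $n\le k$. We give a short geometric proof. The locking equations hold term by term for unit vectors pointing to the vertices of a regular simplex, and they remain true when the chain of these vectors is unfolded into the plane. The same picture identifies the stable state and gives its phase differences, including their symmetry at integer $k<N$ and their scaling for large $k$ away from the ends of the entrained group. We also show that the number of entrained oscillators is the same for all initial phases.
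\end{abstract}

\maketitle

\section{Introduction}
This paper concerns a model of one-way interaction between oscillators that was introduced by Sander \cite{Sander2024}, following numerical work on neurons with learning \cite{Aktay2024}. It is a special case of the Sakaguchi-Kuramoto equations \cite{Sakaguchi1986},
\begin{equation}
\label{SK}
\dot\theta_i=\omega_i-\sum_j K_{ij}\sin(\theta_i-\theta_j+\alpha),
\end{equation}
in which the frequencies $\omega_i$ are equally spaced and each oscillator feels only the faster ones. The main result of Ref.~\cite{Sander2024} is for $\alpha=\pi/2$: the leader captures one more oscillator each time the coupling reaches an integer multiple of the frequency spacing.

The only earlier proof that we know is Sander's. He writes the drive on oscillator $l$ in terms of an amplitude $r_l$ and a phase, computes $r_l$ from the preceding equations, and then solves the inequality which says that $r_l$ is large enough for locking. The reduction to an amplitude and a phase had been used for general acyclic networks with $\alpha=0$ by Delabays, Jacquod, and D\"orfler \cite{Delabays2019}.

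Our construction of the locked state needs none of these three steps. We replace the phases by unit vectors in a space of higher dimension, where the equations have an evident solution, a regular simplex. Then we lay that solution flat. This also shows why the thresholds are integers: seen from the center of a regular simplex with $n+1$ vertices, the angle between two vertices has cosine $-1/n$.

The geometric ingredients are classical. Squaring a sum of unit vectors is the usual proof of the simplex bound for spherical codes \cite{Rankin1955}. The identity that it gives here is Sander's formula for $r_l^2$, of which our proof of the thresholds uses only the sign. Bending a polygon along the diagonals from one vertex is a standard operation, studied by Kapovich and Millson \cite{Kapovich1996}. It is also well known that a set of phases can be drawn as an equilateral chain; see \cite{Sclosa2022} and references therein. What we contribute is the observation that the locked states of this model are unfolded simplices.

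\section{Model Definition}
Label the oscillators $i=0,\dots,N-1$, and take $\omega_i=\omega_0-i\Delta$ with $\Delta>0$. Let $K_{ij}=K>0$ for $j<i$, and $K_{ij}=0$ otherwise. Throughout, $\alpha=\pi/2$, which is the Type 1 case of Ref.~\cite{Sander2024}.

Let $x_i=\theta_i-\omega_0t$ be the phases in the frame of the leader. With time measured in units of $1/\Delta$, and $k=K/\Delta$, Eq.~(\ref{SK}) reads:
\begin{equation}
\label{model}
\dot x_i=-i-k\sum_{j=0}^{i-1}\cos(x_i-x_j).
\end{equation}
The phase $x_0$ is a constant, $\phi_0$, which we regard as fixed. Oscillators $1,\dots,n$ are locked to the leader, with $x_i\equiv\phi_i$, when
\begin{equation}
\label{lock}
\sum_{j=0}^{i-1}\cos(\phi_i-\phi_j)=-\frac{i}{k},\qquad i=1,\dots,n.
\end{equation}
As in Ref.~\cite{Sander2024}, the number of entrained oscillators, $N_e$, is the largest $n\le N-1$ for which these equations have a real solution. (For $n=0$ there is nothing to solve.)

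\section{Earlier Results}
The threshold law, which Sander found numerically and then proved, is that for real $k>0$ and any integer $n\ge1$,
\begin{equation}
\label{main}
\text{Eqs.~(\ref{lock}) have a solution}\iff n\le k.
\end{equation}
Thus $N_e=\min(\mathrm{int}(k),N-1)$, where $\mathrm{int}$ is the integer part. Our whole proof of this is in Sec.~\ref{sec:thresholds}. Section~\ref{sec:stability} recovers his conclusions about the branches of the solution and their stability.

Three more features were seen in his simulations and left without proof. The differences $\delta_j=\phi_j-\phi_{j+1}$ appear symmetric about the middle of the entrained group. For large $k$ they follow a scaling form, $\delta_j\approx F(j/k)/\sqrt k$. Finally, the outcome appears not to depend on the initial phases. We prove precise versions of these in Secs.~\ref{sec:diffs} and \ref{sec:initial}, which are not needed for Eq.~(\ref{main}).

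\section{Analytical Treatment}
Represent the phases by unit vectors in the plane, $u_i=(\cos\phi_i,\sin\phi_i)$, and place them head to tail. The vertices of this chain are $P_0=0$ and $P_i=u_0+\dots+u_{i-1}$. Equations~(\ref{lock}) become:
\begin{equation}
\label{vec}
u_i\cdot P_i=-i/k,\qquad i=1,\dots,n.
\end{equation}

\subsection{Thresholds}
\label{sec:thresholds}
If Eqs.~(\ref{vec}) hold, then
\begin{equation}
\label{square}
|P_{n+1}|^2=n+1+2\sum_{i=1}^n u_i\cdot P_i=(n+1)\Big(1-\frac nk\Big).
\end{equation}
A square is not negative, so $n\le k$.

Conversely, let $n\le k$. The $(n+1)\times(n+1)$ matrix $G$ with $1$ on the diagonal and $-1/k$ elsewhere has the eigenvalue $1-n/k$ on constant vectors, and $1+1/k$ on vectors with zero sum. So it has a real symmetric square root, whose columns $v_0,\dots,v_n$ are unit vectors with
\begin{equation}
\label{simplex}
v_i\cdot v_j=-1/k,\qquad i\ne j.
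\end{equation}
Their tips form a regular simplex. With $Q_i=v_0+\dots+v_{i-1}$ we have $v_i\cdot Q_i=-i/k$, since each of the $i$ terms is $-1/k$.

Now unfold. The triangles
\[
T_i=(0,Q_i,Q_{i+1}),\qquad i=1,\dots,n,
\]
form a fan, in which each shares a side with the next. Lay congruent copies $(0,P_i,P_{i+1})$ in the plane one after another, starting from $P_1=u_0$ and keeping the shared sides together. (A degenerate triangle is laid down as a segment.) The vectors $v_i$ and $Q_i$ are two sides of the \textit{same} triangle, so their lengths and their scalar product are unchanged. Hence $u_i=P_{i+1}-P_i$ is a unit vector with $u_i\cdot P_i=-i/k$. The proof of Eq.~(\ref{main}) is complete.

\subsection{Stability}
\label{sec:stability}
Let $n\le k$. We first note that \textit{every} solution is an unfolding. Indeed, $|P_1|=|Q_1|$. If $|P_i|=|Q_i|$, then the pairs $(P_i,u_i)$ and $(Q_i,v_i)$ have the same lengths and scalar product. So $(0,P_i,P_{i+1})$ is congruent to $T_i$, and $|P_{i+1}|=|Q_{i+1}|$. In particular, any solution of fewer than $n$ equations can be continued by laying down the remaining triangles. The thresholds are therefore the same on all branches.

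For $i<k$ the vectors $v_0,\dots,v_i$ are independent, because their Gram matrix has the positive eigenvalues $1-i/k$ and $1+1/k$. Then $T_i$ has nonzero area and can be laid on either side of $0P_i$, which gives exactly two values of $\phi_i$ modulo $2\pi$. If $k$ is an integer and $i=k$, Eq.~(\ref{square}) gives $P_{k+1}=0$. The chain closes, $T_k$ has zero area, and there is just one value of $\phi_k$.

The Jacobian of Eq.~(\ref{model}) for $x_1,\dots,x_n$ is triangular, as in \cite{Sander2024,Delabays2019}. Its eigenvalues are
\begin{equation}
\label{eig}
\lambda_i=k\sum_{j=0}^{i-1}\sin(\phi_i-\phi_j)=k\det(P_i,u_i),
\end{equation}
that is, $2k$ times the signed areas of the triangles. For $n<k$ there are thus $2^n$ locked states. The one with all triangles laid \textit{clockwise} is stable, and the others are unstable. For $n=k$ there are $2^{n-1}$ states. The clockwise one is again the only one without a positive eigenvalue, but now $\lambda_n=0$.

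\subsection{Phase differences}
\label{sec:diffs}
Take the clockwise state, and let $0\le j<N_e$. The edges $u_j$ and $u_{j+1}$ meet at $P=P_{j+1}$. Both $\det(P,u_j)=\det(P_j,u_j)$ and $\det(P,u_{j+1})$ are at most zero. So each edge points clockwise from $P$ by an angle in $[0,\pi]$, and $\delta_j$ is the second angle minus the first. By Eqs.~(\ref{vec}) and (\ref{square}),
\begin{gather*}
P\cdot u_j=\frac{k-j}{k},\qquad P\cdot u_{j+1}=-\frac{j+1}{k},\\
|P|^2=\frac{(j+1)(k-j)}{k}.
\end{gather*}
Since $\cos^{-1}(-a)-\cos^{-1}b=\sin^{-1}a+\sin^{-1}b$, we find, taking $\delta_j$ in $[0,2\pi)$:
\begin{equation}
\label{delta}
\delta_j=\sin^{-1}\sqrt{\frac{j+1}{k(k-j)}}+\sin^{-1}\sqrt{\frac{k-j}{k(j+1)}}.
\end{equation}

The substitution $j\to k-1-j$ exchanges the two terms. For integer $k<N$ this is the exact symmetry $\delta_j=\delta_{k-1-j}$. For example, $k=3$ gives $\delta_0=\delta_2=\cos^{-1}(-1/3)$ and $\delta_1=\pi-\delta_0$. These agree with the phases listed in Ref.~\cite{Sander2024}, whose number $1.911$ is now seen to be the tetrahedral angle.

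Next let $k\to\infty$, with $N>k$ and $j/k\to s\in(0,1)$. Both square roots in Eq.~(\ref{delta}) tend to zero, and $\sqrt k\,\delta_j$ tends to
\begin{equation}
F(s)=\sqrt{\frac{s}{1-s}}+\sqrt{\frac{1-s}{s}}=\frac{1}{\sqrt{s(1-s)}}.
\end{equation}
This is the scaling function.

\subsection{Arbitrary initial phases}
\label{sec:initial}
So far, entrainment has meant that a locked state exists. We now show that \textit{every} solution of Eq.~(\ref{model}) satisfies, as $t\to\infty$:
\begin{equation}
\label{dyn}
\begin{aligned}
&x_i(t)\ \text{converges} &&\text{if } i\le k,\\
&\limsup x_i(t)/t<0 &&\text{if } i>k.
\end{aligned}
\end{equation}
We use induction on $i$, as was done for $\alpha=0$ in Ref.~\cite{Delabays2019}. We also use the stable manifold theorem \cite{Teschl2012}. For an equilibrium of a smooth system with no eigenvalue on the imaginary axis, it says that the trajectories tending to the equilibrium do so exponentially, and fill an immersed manifold whose dimension is the number of eigenvalues with negative real part.

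Suppose that $x_j\to\phi_j$ for $j<i$, and that the limits solve the first $i-1$ of Eqs.~(\ref{lock}). Then
\[
\dot x_i=f(x_i)+\epsilon(t),\qquad f(x)=-i-k\sum_{j<i}\cos(x-\phi_j),
\]
where $|\epsilon|\le k\sum_{j<i}|x_j-\phi_j|\to0$. If $f(c)\ne0$, then after some time all of the levels $c+2\pi m$, $m\in\mathbb Z$, can be crossed only in the direction given by the sign of $f(c)$. The mean of $f$ is $-i$, so $f$ takes negative values and $x_i$ is bounded above.

If $i<k$, then $f$ has simple zeros, by Sec.~\ref{sec:stability}. So it takes positive values too, and $x_i$ is bounded below.

If $i=k$, then $f$ has a zero $c$ with $f'(c)=\lambda_k=0$. Also, $\epsilon$ decays exponentially, because $\lambda_1,\dots,\lambda_{k-1}$ are real and nonzero. Put $y=x_i-c-t^{-2}$. Whenever $y$ is a multiple of $2\pi$, we have $\dot y=2t^{-3}+O(t^{-4})$, which is positive at late times. Again $x_i$ is bounded below.

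In both cases the zeros of $f$ are isolated. If $x_i$ had no limit, it would cross some level with $f\ne0$ in both directions at arbitrarily late times, which is impossible. So $x_i$ has a limit $\phi_i$. Since $\dot x_i\to f(\phi_i)$, we must have $f(\phi_i)=0$, and the induction continues.

For $i=\mathrm{int}(k)+1$, Eq.~(\ref{main}) shows that $f$ has no zero. Hence $\max f<0$, and $\limsup x_i/t<0$. The slower oscillators cannot catch up, because whenever $x_{l+1}-x_l$ is a multiple of $2\pi$, Eq.~(\ref{model}) gives
\[
\dot x_{l+1}-\dot x_l=-1-k<0.
\]
Thus every $x_{l+1}-x_l$ is bounded above, and Eq.~(\ref{dyn}) follows.

Finally, any locked state other than the clockwise one has $\lambda_i>0$ for some $i<k$. Apply the stable manifold theorem to the closed subsystem of oscillators with $1\le i<k$. It shows that such a state attracts only a set of measure zero. So Eq.~(\ref{delta}) describes the limiting phases for almost all initial conditions.

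\section{Discussion}
The proof rests on the fact that each locking equation involves only one triangle of the fan. The angles between the triangles are free, so it makes no difference whether we look for a solution in the plane or in many dimensions. In many dimensions we can choose one in which all pairs of oscillators are equivalent.

The closing of the chain at integer $k$ has a further consequence. Since $P_{k+1}=0$, the locked group exerts no net drive, and the remaining oscillators obey the original model with oscillator $k+1$ as their leader. There are therefore exact solutions made of consecutive locked groups of $k+1$ oscillators, the last possibly smaller. This may be the origin of the second locked group reported in Ref.~\cite{Sander2024}, though we have not analyzed such groups when $k$ is not an integer.

We have no result for the Type 2 case, $\alpha=0$. There the locking equations prescribe the signed areas of the triangles instead of scalar products, and we do not know of a figure that plays the part of the simplex.

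\end{document}
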